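# Sharp limits of decoupling preconditioners for cell-centered finite volume discretization of high-contrast diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the 5-point cell-centered finite volume discretization, with mesh size $h$, of a planar diffusion equation whose coefficient is $m\ge1$ on one connected island and $1$ elsewhere. For a fixed mesh and island, Aksoylu and Yeter showed that the preconditioner $B_{AGKS}$ gives condition number $1+\mathcal O(m^{-1/2})$. We determine how well methods that treat the two phases separately can do on the worst island. Among symmetric positive definite preconditioners built from a bounded number of single-phase solves and stencil products, with corrections of total rank $r\ge1$, the best condition number is of order $1+\min\{h^{-2}/r,\ h^{-4}/(mr^2)\}$. The same order holds when the diagonal blocks are arbitrary and the block coupling the phases has rank at most $r$. At bounded rank, $B_{AGKS}$ is therefore optimal up to a constant, and a condition number bounded over all islands requires $m$ to be at least of order $h^{-4}$.

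We then consider adaptive methods that start from the right-hand side and may use any number of Dirichlet, Neumann and constant-parameter Robin solves on either phase. In the worst case, halving the energy error takes order $h^{-1}m^{-1/4}$ exchanges of data between the phases, up to an additive constant. We prove both the lower bound and the upper bound, which does not count work within a phase. We also show that on the square island tested by Aksoylu and Yeter, the condition number of $B_{AGKS}$ exceeds $1$ by order $(mh)^{-1/2}+(mh)^{-1}$, so it is not robust in $h$ and $m$ together.

## 1 Introduction

A preconditioner derived from an asymptotic property of a PDE is only as reliable as that property is uniform. For the high-contrast diffusion equation, the property in question is decoupling. As the contrast $m$ grows, the problem splits into a Neumann problem on the highly diffusive island and a constrained Dirichlet problem outside it. We ask how large $m$ must be before a solver can exploit this splitting on every island.

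Aksoylu, Graham, Klie and Scheichl [2] turned the splitting into the preconditioner $B_{AGKS}$, designed for regions of arbitrary geometry. Aksoylu and Yeter carried it over to cell-centered finite volumes [3] and to plates [4]. For the finite volume matrix $K$ they proved
$$\kappa(B_{AGKS}K)=1+\mathcal O(m^{-1/2}),$$
with a constant that may depend on the mesh and the island. Their stated aim is robustness in the contrast and the mesh size at once.

Other methods that solve on each phase separately do better when the geometry is regular. Gander and Dubois [10] and Na and Xu [15] showed that Robin and Dirichlet–Neumann iterations can gain from a large jump. Liang, Ma, Wu and Xu [13] recently obtained the finite element bound $1+Cm^{-1}(1+\log(h_0/h))^2$ for any arrangement of the phases resolved by a coarse mesh of size $h_0$. They use about one coarse function per coarse interface cell, so their coarse dimension can be of order $h^{-2}$ when the island has features at the mesh scale. Spectral coarse spaces, such as those of Galvis and Efendiev [9], also adapt their dimension to the coefficient. Brenner and Sung [6] proved lower bounds for particular substructuring preconditioners. We know of no earlier lower bound in $h$ and $m$ for a whole class of such methods.

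We prove bounds of this kind for the planar 5-point scheme with one connected island. The classes are defined in Section 3. The first consists of preconditioners with arbitrary diagonal blocks and a coupling block of rank at most $r$. The second allows $t$ single-phase solves or stencil products with arbitrary entries, and corrections of total rank $r$. For symmetric positive definite (SPD) members of either class, with $r\ge1$ and $t$ fixed,
$$\max_{\text{islands}}\ \inf_B\ \kappa(BK)\asymp1+\min\Big\{\frac{h^{-2}}{r},\ \frac{h^{-4}}{mr^2}\Big\}.$$
For bounded $r$, $B_{AGKS}$ attains this order. To keep the condition number bounded on all islands, either class needs rank of order $h^{-2}m^{-1/2}$. At fixed contrast, this is a fixed fraction of all unknowns.

The third class consists of adaptive methods that start from the right-hand side and use Robin solves with constant parameters. Here we count only the rounds in which data cross the interface. If $J$ is the number of rounds needed to halve the energy error in the worst case, then
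$$1+J\asymp1+h^{-1}m^{-1/4}.$$

Both laws come from one example, a ribbon of alternating layers folded to fill the square. The exponent $1/4$ has an informal explanation. A ribbon with $k$ layers has length about $h^{-2}/k$ cells. A load that varies on this length is felt across about $h^{-2}/(k\sqrt m)$ layers, while data advance by one layer per round. The two numbers of layers agree when $k\approx h^{-1}m^{-1/4}$.

Several of our tools are classical. Lower bounds from the slow spreading of supports go back to Nemirovsky and Yudin [16]. Arjevani and Shamir [5] used them for distributed optimization with free local computation, which is the model closest to our third class. Comparing two vectors that differ in the sign of one block is standard in optimal block scaling; see Eisenstat, Lewis and Schultz [8], and see [1, 12] for optimal low-rank corrections of a given block preconditioner. Our upper bound on $J$ uses the IMS localization formula [7] and an eigenvalue count in the spirit of Spielman and Woo [17]. The folded island and the resulting laws are, to our knowledge, new.

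Sections 2 and 3 fix the notation and the classes. Section 4 constructs the island. Sections 5 and 6 contain the lower and upper bounds for the condition number, and Section 7 determines $J$. In Section 8 we compare with the experiments of [3] and say what remains open.

## 2 The diffusion problem and its finite volume matrix

We discretize $-\nabla\cdot(\alpha\nabla u)=f$ in $\Omega=(0,1)^2$, with $u=0$ on $\partial\Omega$, on $n\times n$ square cells, where $n=1/h\ge3$. An *island* is a nonempty set $H$ of cells that is connected through faces and does not touch $\partial\Omega$. The remaining cells form $L$. We take $\alpha=m\ge1$ on $H$ and $\alpha=1$ on $L$. Let $\Gamma$ be the set of pairs $(p,q)$ of face neighbours with $p\in H$ and $q\in L$.

Let $\mathcal E_H(v)$ be the sum of the squared differences of $v$ across the faces between two cells of $H$. Define $\mathcal E_L(v)$ in the same way, adding $2v_q^2$ for each face of a cell $q$ on $\partial\Omega$. The scheme of [3] is $Ku=f$, where $K=K(m)$ is given by
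$$\|v\|_K^2=v^TKv=m\,\mathcal E_H(v)+\mathcal E_L(v)+w\sum_{\Gamma}(v_p-v_q)^2,\qquad w=\frac{2m}{m+1}\in[1,2).\tag{1}$$
Let $N_H$ and $N_L$ be the matrices of $\mathcal E_H$ and $\mathcal E_L$. Let $\Delta_H$ and $\Delta_L$ be the diagonal matrices that count the interface faces of each cell. Then
$$K_{HH}=mN_H+w\Delta_H,\qquad K_{LL}=N_L+w\Delta_L.$$
Vectors and matrices on one phase are extended by zero when convenient.

Write $\mathbf 1_H$ and $\mathbf 1_L$ for the indicator vectors of the phases, and put $g=\Delta_L\mathbf 1_L$. In this notation the preconditioner of [3, Section 5.2] is
$$B_{AGKS}=T\begin{bmatrix}K_{HH}^{-1}&0\\0&(S^\infty)^{-1}\end{bmatrix}T^T,\qquad T=I+\frac{\mathbf 1_Hg^T}{|\Gamma|},\qquad S^\infty=N_L+2\Delta_L-\frac{2gg^T}{|\Gamma|}.\tag{2}$$

For SPD $B$, $\kappa(BK)$ is the ratio of the extreme eigenvalues of $BK$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes two-sided bounds with such constants. We abbreviate
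$$\Phi(\theta)=\sqrt\theta+\theta,\qquad\theta_r=\min\Big\{\frac{n^2}{r},\ \frac{n^4}{mr^2}\Big\}.$$

**Lemma 1.** *For every island and every integer $r\ge1$:*

*(i) $K$ has no eigenvalue below $8/n^2$, and at most $r$ eigenvalues below $4r/n^2$;*

*(ii) $N_H$ has at most $r$ eigenvalues below $r^2/(18n^4)$.*

*Proof.* We have $K(m)\ge K(1)$. The eigenvalues of $K(1)$ are
$$4\sin^2\frac{i\pi}{2n}+4\sin^2\frac{j\pi}{2n}\ge\frac{4(i^2+j^2)}{n^2},\qquad1\le i,j\le n.$$
This gives (i).

For (ii) we may assume $r<|H|$. Walk around a spanning tree of $H$, using each edge twice. Split the list of visited cells into at most $r$ consecutive pieces, each with at most $\lambda=\lceil2|H|/r\rceil\le3n^2/r$ entries. If $v$ vanishes at the first cell of each piece, the Cauchy–Schwarz inequality gives $\|v_H\|^2\le2\lambda^2\mathcal E_H(v)$. These are at most $r$ linear conditions, so the minimax principle applies. ∎

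## 3 Three classes of decoupling methods

**Definition 1.** An SPD matrix $B$ has *coupling rank at most $r$* if $\operatorname{rank}B_{HL}\le r$.

By (2), $B_{AGKS}$ has coupling rank one. This remains true when its two inverses are replaced by any SPD matrices, such as the multigrid cycles used in [3].

**Definition 2.** A *$(t,r)$-program* is a fixed finite list of steps, each of which builds a new vector from the input $f$ and the earlier vectors. The possible steps are:

- **(F)** a linear combination, or a product with a diagonal matrix;
- **(P)** a product with a matrix that has the 5-point sparsity pattern;
- **(S)** a solve with an invertible matrix that has the 5-point pattern and zero $HL$ and $LH$ blocks;
- **(R)** a product with a matrix of rank one.

At most $t$ steps are of type (P) or (S), and at most $r$ are of type (R). The matrices may depend in any way on $n$, $m$ and $H$, but not on $f$. The program *computes* $B$ if its last vector is $Bf$.

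Step (S) covers Dirichlet solves and Robin solves with variable parameters. A Neumann solve on the island takes one step (S) and two steps (R). A coarse correction of dimension $r$ takes $r$ steps (R) each time it is applied. By (2) and the Sherman–Morrison formula, $B_{AGKS}$ is computed by a $(1,3)$-program.

**Definition 3.** A *Robin method* starts from $f$ and builds finitely many vectors by the following operations:

- **(a)** linear combinations, and restriction to $H$ or $L$;
- **(b)** products with $N_H$, $N_L$, $\Delta_H$ or $\Delta_L$, and solves with $N_H+\rho\Delta_H$ or $N_L+\rho\Delta_L$ for any number $\rho\ge0$, using the Moore–Penrose inverse if the matrix is singular;
- **(c)** the maps $z\mapsto\eta\,\zeta^Tz$ with $\eta,\zeta\in\{\mathbf 1_H,g\}$;
- **(d)** an *exchange*, in which any number of the vectors already built are multiplied by $K$.

Every choice may depend on $K$ and $f$. Only exchanges are counted.

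Conjugate gradients preconditioned by (2), with zero initial guess, is a Robin method with one exchange per iteration. So is the deflated variant in [3]. Dirichlet–Neumann and Robin–Robin iterations with constant parameters, started from zero, are Robin methods with a bounded number of exchanges per iteration.

## 4 Construction of the folded island

### 4.1 The geometry

Fix an even integer $k\ge2$ and integers $s\ge2$ and $\nu\ge1$. Put $\ell=k+1$ and $a=3\ell$, and assume
$$n\ge20\,\ell s\nu.\tag{3}$$

We first build a tree in the lattice $\mathbb Z^2$. For $0\le i,j<\nu$, take the square
$$\{2si+s+1,\dots,2si+2s\}\times\{2sj+1,\dots,2sj+s\}.$$
Fill it with a *serpentine*: the path that starts at the lower left corner and runs through the rows from bottom to top in alternating directions. Join its first vertex to the vertex just below it, which lies on the horizontal path $\{1,\dots,2s\nu\}\times\{2sj\}$. Connect these horizontal paths by the vertical path $\{1\}\times\{0,\dots,2s(\nu-1)\}$. Finally, add the mirror image of all this in the line $z_1=0$, and join the two halves by the path $(-1,0),(0,0),(1,0)$. The result is a tree with $2\nu^2$ serpentines.

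Label the cells by integer pairs $p=(p_1,p_2)$, with the origin at a central cell. Dilate the tree by the factor $a$, and call the cells along its edges the *skeleton*. Let $\delta(p)$ be the distance in the maximum norm from $p$ to the skeleton. It changes by at most one across a face.

Put a cell in $H$ if $\delta(p)$ is even and at most $k$, and in $L$ otherwise, with two exceptions on the axis $p_1=0$:
$$(0,j)\in H\quad\text{and}\quad(0,-j)\in L\qquad\text{for }1\le j\le k.$$
We call $H$ the *folded island* with parameters $(k,s,\nu)$. It is symmetric about the axis. All cells used in this section satisfy $|p|_\infty\le9\ell s\nu$, so by (3) they do not touch $\partial\Omega$.

**Lemma 2.** *(i) Both $H$ and $L$ are connected.*

*(ii) Let $0\le j\le k$. A face that joins two cells of the same phase, one with $\delta=j$ and one with $\delta=j+1$, joins $(0,\pm j)$ to $(0,\pm(j+1))$.*

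*Proof.* Since $a>2k+2$, the set $\{\delta\le k\}$ is a thickened tree in which disjoint edges do not meet. Hence each layer $\{\delta=j\}$ with $1\le j\le k$ is a closed loop of face neighbours, and $\{\delta>k\}$ is connected. The exceptions remove one cell from each loop, which leaves it connected. The cells $(0,j)$ join the even loops to the skeleton. The cells $(0,-j)$ join the odd loops to $\{\delta>k\}$. This proves (i).

Off the axis, the layers $j$ and $j+1$ belong to different phases. For $|p_1|\le1$ and $|p_2|\le\ell$ we have $\delta(p)=|p_2|$, and all other cells on the axis have $\delta>\ell$. This proves (ii). ∎

We write $\mathcal V_j$ for the space of vectors supported in $\{\delta\le j\}$.

### 4.2 Test vectors and energy estimates

Consider the $i$-th serpentine, with square $Q_i$. Let $\iota(z)\in\{0,\dots,s^2-1\}$ be the position of $z\in Q_i$ along the path. At lattice neighbours in $Q_i$, the values of $\iota$ differ by less than $2s$. We extend $\iota$ to $\mathbb Z^2$ by McShane's formula [14]:
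$$V_i(z)=\max\Big\{0,\ \max_{z'\in Q_i}\big(\iota(z')-2s|z-z'|_1\big)\Big\}.$$
Then $V_i=\iota$ on $Q_i$, and $V_i$ changes by at most $2s$ along any lattice edge.

Since $\iota<s^2$, the function $V_i$ vanishes at distance $s/2$ or more from $Q_i$. Since $\iota<(j+1)s$ in the $j$-th row, counted from $j=0$, it also vanishes below the bottom row of $Q_i$. Thus the $V_i$ have disjoint supports, and $V_i$ vanishes at all tree vertices outside $Q_i$.

For $\xi\in\mathbb R^{2\nu^2}$ put $U=\sum_i\xi_iV_i$. Along the tree, $U$ changes only on the serpentines. Each support meets at most $8s^2$ lattice edges, and each edge meets at most two supports. Writing $dU$ for the difference of $U$ along an edge, we get
$$\sum_{\text{tree edges}}(dU)^2\le s^2|\xi|^2,\qquad\sum_{\text{lattice edges}}(dU)^2\le64s^4|\xi|^2.\tag{4}$$

Let $\psi(\tau)$ equal $1$ for $|\tau|\le\ell$, equal $2-|\tau|/\ell$ for $\ell\le|\tau|\le2\ell$, and vanish otherwise. Its translates by multiples of $a$ sum to one. Define the cell vector
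$$\phi_p=\sum_{z\in\mathbb Z^2}U(z)\,\psi(p_1-az_1)\,\psi(p_2-az_2).$$

Let $P_i$ consist of the skeleton cells $(az_1+\tau,\,az_2)$ with $\ell\le\tau\le2\ell$, where $\{z,z+(1,0)\}$ runs over the horizontal edges of the $i$-th serpentine. Thus $|P_i|=(\ell+1)s(s-1)$. Define two load vectors
$$x=\sum_i\xi_i\mathbf 1_{P_i},\qquad y=\sum_i\xi_i\mathbf 1_{P_i+(0,\ell)}.$$
Then $x\in\mathcal V_0$, and $y$ is supported where $\delta=k+1$.

**Lemma 3.** *The following estimates hold:*
$$\mathcal E_H(\phi)\le2s^2|\xi|^2,\qquad\|\phi\|_K^2-m\,\mathcal E_H(\phi)\le384s^4|\xi|^2,\tag{5}$$
$$x^T\phi\ge c\,\ell s^4|\xi|^2,\qquad\sum_\Gamma\phi_p\phi_q\ge c\,s^6|\xi|^2,\tag{6}$$
$$\|x-y\|_{K^{-1}}^2\le2\ell^2s^2|\xi|^2.\tag{7}$$

*Proof.* The difference $\phi_{p+(1,0)}-\phi_p$ vanishes unless $az_1+\ell\le p_1<az_1+2\ell$ for some $z_1$. In that case it equals
$$\frac1\ell\sum_{z_2}\psi(p_2-az_2)\,\big(U(z_1+1,z_2)-U(z_1,z_2)\big).\tag{8}$$
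Vertical differences are treated in the same way. By Jensen's inequality and $\sum_{\tau\in\mathbb Z}\psi(\tau)=3\ell$, the sum of the squared differences of $\phi$ over all faces is at most $3\sum_{\text{lattice edges}}(dU)^2$. Since $w<2$, (4) gives the second bound in (5).

If in addition $p\in H$, then $\delta(p)<\ell$. So $|p_2-az_2|<\ell$ for a tree edge from $(z_1,z_2)$ to $(z_1+1,z_2)$, and (8) equals $dU/\ell$ for that edge. Each tree edge accounts for fewer than $2\ell^2$ faces. The first bound in (5) now follows from (4).

The mean of $\phi$ over $P_i$ is $\xi_i(s^2-1)/2$. This gives the first bound in (6). By Cauchy–Schwarz it also gives $\sum_{p\in P_i}\phi_p^2\ge cs^6\xi_i^2$. For $p\in P_i$, the cell $q=p+(0,1)$ lies in $L$ and has $\phi_q=\phi_p$.

For any $(p,q)\in\Gamma$, both cells lie within distance $\ell$ of one dilated tree edge. There $\phi$ is a convex combination of the two end values of $U$, and these do not have opposite signs. So every term $\phi_p\phi_q$ is nonnegative, and the second bound in (6) follows.

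Finally,
$$(x-y)^Tv=\sum_i\xi_i\sum_{p\in P_i}\big(v_p-v_{p+(0,\ell)}\big).$$
The vertical paths from $p$ to $p+(0,\ell)$ are disjoint and have $\ell$ faces each. Every face has weight at least one in (1). Hence $|(x-y)^Tv|^2\le\ell\sum_i\xi_i^2|P_i|\,\|v\|_K^2$, which is (7). ∎

**Lemma 4.** *There is an absolute constant $c_0>0$ such that the following hold for $\xi\ne0$, with $\Theta=c_0\min\{s^2,s^4/m\}$.*

*(i) If $B$ is SPD and $Bx\in\mathcal V_k$, then $\kappa(BK)\ge\Theta$.*

*(ii) If $u=K^{-1}x$ and $\tilde u\in\mathcal V_k$, then $\|u-\tilde u\|_K^2\ge(1-1/\Theta)\|u\|_K^2$.*

*Proof.* By (5) and (6),
$$\|x\|_{K^{-1}}^2\ge\frac{(x^T\phi)^2}{\|\phi\|_K^2}\ge\frac{c\,\ell^2s^8|\xi|^2}{ms^2+s^4}.$$
Together with (7), this gives
$$\|x\|_{K^{-1}}^2\ge\Theta\,\|x-y\|_{K^{-1}}^2.\tag{9}$$

In (i) we have $y^TBx=0$, so $x+y$ and $x-y$ have the same $B$-norm. Therefore
$$\kappa(BK)\ge\frac{\|x+y\|_{K^{-1}}^2}{\|x-y\|_{K^{-1}}^2}\ge\frac{2\|x\|_{K^{-1}}^2-\|x-y\|_{K^{-1}}^2}{\|x-y\|_{K^{-1}}^2}\ge2\Theta-1.$$
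Averaging this with $\kappa(BK)\ge1$ gives (i).

In (ii) we have $y^T\tilde u=0$, so
$$\|u-\tilde u\|_K^2=\|u\|_K^2-2(x-y)^T\tilde u+\|\tilde u\|_K^2\ge\|u\|_K^2-\|x-y\|_{K^{-1}}^2.$$
Now use (9) and $\|u\|_K=\|x\|_{K^{-1}}$. ∎

## 5 Lower bounds for the condition number

### 5.1 Preconditioners built from single-phase solves

A solve on the connected island can reach every layer at once. However, it can pass from one layer to the next only through the faces in Lemma 2(ii), and two linear conditions on its input prevent this.

**Lemma 5.** *On the folded island, consider a $(t,r)$-program with $t\le k$. There is a subspace of $\mathcal V_0$ of codimension at most $2t+r$ such that, for inputs in this subspace, every vector built by the program lies in $\mathcal V_k$.*

*Proof.* All vectors depend linearly on the input $f\in\mathcal V_0$. We go through the steps in order and impose conditions on $f$, so that after $j$ steps of type (P) all vectors lie in $\mathcal V_j$.

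A step (F) preserves $\mathcal V_j$. A step (P) maps $\mathcal V_j$ into $\mathcal V_{j+1}$. For a step (R), one condition makes the output zero.

Let $A$ be the matrix of a step (S). By Lemma 2(ii), $A$ maps the vectors of $\mathcal V_j$ that vanish at $(0,\pm j)$ into $\mathcal V_j$. Since $A$ is invertible, their image has codimension at most two in $\mathcal V_j$, and $A^{-1}$ maps this image into $\mathcal V_j$. Two conditions put the input of the step in this image. ∎

**Theorem 1.** *Let $t\ge1$ and $r\ge0$ be integers, and put $\Lambda=n^2/(t^2(t+r))$.*

*(i) There is an island with $L$ connected, depending only on $n$, $t$ and $r$, with the following property. For every $m\ge1$, every SPD matrix $B$ computed by a $(t,r)$-program satisfies*
$$\kappa(BK)\ge c\min\{\Lambda,\ \Lambda^2/m\}.$$

*(ii) Let $j\ge1$ be an integer with $j^3\le c\Lambda/\sqrt m$. There is an island with $L$ connected on which every matrix $B$ computed by a $(t,r)$-program, symmetric or not, has a right-hand side $f=Ku\ne0$ such that*
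$$\|u-\tilde u\|_K>\tfrac12\|u\|_K\quad\text{for all }\tilde u\in\operatorname{span}\{Bf,\dots,(BK)^{j-1}Bf\}.$$

*Proof.* If $\Lambda<240^2$, part (i) holds for a one-cell island once $c$ is small. Otherwise let $k$ be the least even integer with $k\ge t$, and put
$$\nu=\lfloor\sqrt{t+r}\rfloor+1,\qquad s=\lfloor n/(20\ell\nu)\rfloor.$$
Since $\ell\le3t$ and $\nu\le2\sqrt{t+r}$, we have $s\ge2$ and $s\ge\sqrt\Lambda/240$.

The loads $x$ form a subspace of $\mathcal V_0$ of dimension $2\nu^2>2t+r$. By Lemma 5, some nonzero $x$ has $Bx\in\mathcal V_k$. Lemma 4(i) gives (i).

In (ii), the spanning vectors are all built by one $(2jt,jr)$-program. Its parameter $\Lambda'$ is at least $\Lambda/(8j^3)\ge\sqrt m/(8c)$. For small $c$, the construction above applies to this program and has $\Theta\ge2$. Lemma 5 gives a nonzero $f=x$ for which the whole span lies in $\mathcal V_k$. Now apply Lemma 4(ii). ∎

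**Remark 1.** By (i), a bound $\kappa(BK)\le\kappa_0$ on all islands requires
$$t^2(t+r)\ge\frac{c\,n^2}{\kappa_0\sqrt m}.$$

### 5.2 Preconditioners with arbitrary diagonal blocks

**Lemma 6.** *Let $\theta,\beta>0$. Suppose that in some space of dimension greater than $r$, every vector $\phi$ satisfies*
$$\|\phi\|_K^2\le\mu/\theta,\qquad\|\phi\|_K^2-m\,\mathcal E_H(\phi)\le\beta\mu,\qquad\text{where }\mu=w\sum_\Gamma\phi_p\phi_q.$$
*Then every $B$ of coupling rank at most $r$ has $\kappa(BK)\ge1+c_\beta\Phi(\theta)$, where $c_\beta>0$ depends only on $\beta$.*

*Proof.* Let $G=B^{-1}$. Since $G_{HL}=-G_{HH}B_{HL}B_{LL}^{-1}$, the block $G_{LH}=G_{HL}^T$ has rank at most $r$. Choose $\phi\ne0$ in the given space with $G_{LH}\phi_H=0$. Then $\mu>0$.

Put $X=\phi_H^TK_{HH}\phi_H$ and $Y=\phi_L^TK_{LL}\phi_L$. For $\tau>0$ the vectors $(\phi_H,\pm\tau\phi_L)$ have the same $G$-norm, so
$$\kappa(BK)\ge\frac{X+\tau^2Y+2\tau\mu}{X+\tau^2Y-2\tau\mu}.$$
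The choice $\tau=1$ gives $\kappa(BK)\ge1+4\theta$, which suffices for $\theta\ge1$.

The choice $\tau^2=X/Y$ gives $\kappa(BK)\ge1+2\mu/\sqrt{XY}$. From $X+Y=\|\phi\|_K^2+2\mu$ and $X\ge m\,\mathcal E_H(\phi)$ we get $X\le(2+1/\theta)\mu$ and $Y\le(2+\beta)\mu$. This suffices for $\theta\le1$. ∎

**Theorem 2.** *Let $r\ge1$.*

*(i) If $n^2\ge Cr$, there is an island with $L$ connected, depending only on $n$ and $r$, on which*
$$\kappa(BK)\ge1+c\,\Phi(\theta_r)$$
*for every $m\ge1$ and every $B$ of coupling rank at most $r$.*

*(ii) If $4$ divides $n$ and $n\ge Cr$, then on the square island $[\frac14,\frac12]^2$,*
$$\kappa(BK)\ge1+c\,\Phi\Big(\frac{n}{mr}\Big)$$
*for every $m\ge1$ and every $B$ of coupling rank at most $r$.*

*Proof.* For (i), take the island of Theorem 1(i) with $t=1$, so that $s^2\ge cn^2/r$. The vectors $\phi$ of Section 4.2 form a space of dimension $2\nu^2>r$. By (5) and (6), Lemma 6 applies with $\theta=c\min\{s^2,s^4/m\}$ and $\beta=C$.

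For (ii), let $\lambda=\lfloor n/(16(r+1))\rfloor$, which is at least $2$ for large $C$. Choose cells $p^0,\dots,p^r$ in the top row of the island, $4\lambda$ apart and at least $\lambda$ from its ends. Define
$$\phi^i_p=\max\{0,\ \lambda-|p-p^i|_\infty\}.$$
No face meets two of the supports, and no support touches $\partial\Omega$. Each $\phi^i$ changes across at most $8\lambda^2$ faces, by at most one. Also $\sum_\Gamma\phi^i_p\phi^i_q\ge c\lambda^3$. So Lemma 6 applies to the span of the $\phi^i$, with $\theta=c\lambda/m$ and $\beta=C$. ∎

## 6 Matching upper bounds and optimality of $B_{AGKS}$

**Theorem 3.** *Let $m\ge1$.*

*(i) On every island, $\kappa(B_{AGKS}K)\le1+C\,\Phi(\theta_1)$. On the square island of Theorem 2(ii), $\kappa(B_{AGKS}K)\le1+C\,\Phi(n/m)$.*

*(ii) For every island and every $r\ge1$, there is an SPD matrix $B_r$ of coupling rank at most $r$, computed by a $(1,r)$-program, with $\kappa(B_rK)\le C(1+\theta_r)$.*

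*Proof.* (i) Let $\bar v_H$ and $\bar v_L$ be the means of $v_p$ and $v_q$ over $(p,q)\in\Gamma$. Let $\Pi\ge1$ be a constant such that
$$\sum_\Gamma(v_p-\bar v_H)^2\le\Pi\,\mathcal E_H(v)\quad\text{for all }v.$$
Every island admits $\Pi=n^4$. Indeed, $|\Gamma|\le2n^2$, the squared oscillation of $v$ on $H$ is at most $|H|\,\mathcal E_H(v)$, and a variance is at most a quarter of the squared oscillation.

A square of $d\times d$ cells admits $\Pi=6d$. To see this, normalize $v_H$ to have mean zero, so that $\|v_H\|^2\le d^2\mathcal E_H(v)/4$. Compare each cell along a side with the cells of the row or column that starts there. This gives $\sum_\Gamma v_p^2\le8d^{-1}\|v_H\|^2+4d\,\mathcal E_H(v)\le6d\,\mathcal E_H(v)$.

By (2), $B_{AGKS}K$ is similar to $D^{-1}T^TKT$, where $D=\operatorname{diag}(K_{HH},S^\infty)$. The map $T$ adds the constant $\bar v_L$ to $v_H$. Hence $\|Tv\|_K^2=X+Y-2Z$, where
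$$X=v_H^TK_{HH}v_H,\qquad Y=\mathcal E_L(v)+w\sum_\Gamma(v_q-\bar v_L)^2,\qquad Z=w\sum_\Gamma(v_p-\bar v_H)(v_q-\bar v_L).$$
The form of $S^\infty$ is $Y$ with $w$ replaced by $2$. Since $2/w=1+1/m$,
$$X+Y\le v^TDv\le(1+1/m)(X+Y).$$

Put $\vartheta=2\Pi/m$ and $\gamma^2=\vartheta/(1+\vartheta)$. The definition of $\Pi$ gives $w\sum_\Gamma(v_p-\bar v_H)^2\le\gamma^2X$, and so $2|Z|\le\gamma(X+Y)$. Therefore
$$\kappa(B_{AGKS}K)\le\Big(1+\frac1m\Big)\frac{1+\gamma}{1-\gamma}=\Big(1+\frac1m\Big)\big(\sqrt{1+\vartheta}+\sqrt\vartheta\big)^2\le1+C\,\Phi(\Pi/m).$$

It remains to show that $\kappa(B_{AGKS}K)\le Cn^2$. With $z=Tv$, Lemma 1(i) gives
$$X+Y\le\|z\|_K^2+w\sum_\Gamma\big[(z_p-\bar z_L)^2+(z_q-\bar z_L)^2\big]\le\|z\|_K^2+C\|z\|^2\le Cn^2\|z\|_K^2.$$
Since also $\|z\|_K^2\le2(X+Y)$, this proves (i).

(ii) Let $M=\operatorname{diag}(K_{HH},K_{LL})$, so that $K\le2M$. From $v_q^2\le2v_p^2+2(v_p-v_q)^2$ we get
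$$v^TMv\le2\|v\|_K^2+24\|v_H\|^2.$$
By Lemma 1, $\|v_H\|^2\le18\theta_r\|v\|_K^2$ on a subspace of codimension at most $r$. Thus $M^{-1}K$ has at most $r$ eigenvalues $\lambda_i$ below $\epsilon=1/(2+432\theta_r)$. Let $e_i$ be corresponding $M$-orthonormal eigenvectors. The usual spectral correction
$$B_r=M^{-1}+\sum_i(\lambda_i^{-1}-1)\,e_ie_i^T$$
moves these eigenvalues to $1$ and leaves the others unchanged. So the spectrum of $B_rK$ lies in $[\epsilon,2]$. ∎

Theorems 1–3 combine as follows. When $n^2<Cr$ we have $\theta_r<C$, and the lower bound in (i) below is trivial.

**Corollary 1.** *Let $m\ge1$ and $r,t\ge1$.*

*(i) Let $B$ range over the matrices of coupling rank at most $r$, or over the SPD matrices computed by $(t,r)$-programs. Then*
$$\max_H\ \inf_B\ \kappa(BK)\asymp1+\min\Big\{\frac{h^{-2}}r,\ \frac{h^{-4}}{mr^2}\Big\}.$$
*In the second case the lower constant depends on $t$.*

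*(ii) For $h\le c$,*
$$\max_H\ \kappa(B_{AGKS}K)-1\asymp\Phi\big(\min\{h^{-2},\ h^{-4}/m\}\big).$$

*(iii) On the square island $[\frac14,\frac12]^2$, for $h\le c$ with $4$ dividing $n$,*
$$\kappa(B_{AGKS}K)-1\asymp(mh)^{-1/2}+(mh)^{-1}.$$

**Remark 2.** The exponent $-1/2$ in [3, Theorem 1] is thus exact. As $m\to\infty$, the constant in that theorem is of order $h^{-1/2}$ for the square and $h^{-2}$ for the worst island. For $m\le h^{-2}$, the worst condition number is of order $h^{-2}$, the same as for the Laplacian without any preconditioner.

## 7 The number of exchanges between the phases

Let $J(n,m)$ be the least $j$ such that, for every island and every $f=Ku$, some Robin method with at most $j$ exchanges returns $\tilde u$ with $\|u-\tilde u\|_K\le\frac12\|u\|_K$.

**Theorem 4.** *For all $n\ge3$ and $m\ge1$,*
$$1+J(n,m)\asymp1+n\,m^{-1/4}.$$
*More precisely:*

*(i) If $1\le j\le c\,n\,m^{-1/4}$, there are an island with $L$ connected and a right-hand side for which every Robin method with at most $j$ exchanges has $\|u-\tilde u\|_K>\frac12\|u\|_K$.*

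*(ii) For every island, every right-hand side and every integer $\sigma\ge1$, some Robin method with $6\sigma+2$ exchanges has*
$$\|u-\tilde u\|_K\le\frac{12\,n^2}{\sigma^2\sqrt m}\,\|u\|_K.$$

*Proof.* The first statement follows from (i), and from (ii) with $\sigma=\lceil5nm^{-1/4}\rceil$.

(i) Take the folded island with $\nu=1$, with $k$ the least even integer such that $k\ge j$, and with $s=\lfloor n/(20\ell)\rfloor$. Since $\ell\le3j$, a small $c$ makes $s$ a large multiple of $m^{1/4}$. Hence $s\ge2$ and $\Theta\ge2$. Choose $\xi=(1,-1)$ and $f=x$. This load is odd in $p_1$.

For $i\le k$, let $\mathcal W_i$ be the space of vectors in $\mathcal V_i$ that are odd in $p_1$. The set $\{\delta\le k+1\}$ and its phases are symmetric about the axis and do not touch $\partial\Omega$. Odd vectors vanish on the axis. By Lemma 2(ii), it follows that $N_H$ and $N_L$ map $\mathcal W_i$ into itself. So do $\Delta_H$, $\Delta_L$ and the two restrictions.

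A subspace that is invariant under a symmetric matrix is also invariant under its Moore–Penrose inverse. Thus the operations (a) and (b) preserve $\mathcal W_i$. The maps (c) vanish on $\mathcal W_i$, because $\mathbf 1_H$ and $g$ are even. An exchange maps $\mathcal W_i$ into $\mathcal W_{i+1}$ for $i<k$. Hence $\tilde u\in\mathcal V_k$, and Lemma 4(ii) applies.

(ii) Eliminating $u_L$ gives $Su_H=\tilde f$, where
$$S=mN_H+W,\qquad W=w\Delta_H-K_{HL}K_{LL}^{-1}K_{LH},\qquad\tilde f=f_H-K_{HL}K_{LL}^{-1}f_L.$$
The matrix $W$ is a Schur complement of the positive semidefinite matrix $K-mN_H$. Hence $0\le W\le w\Delta_H\le8I$.

Let $\mathcal U_0$ be the smallest $N_H$-invariant subspace containing $\tilde f$. Let $\mathcal U_{i+1}$ be the smallest $N_H$-invariant subspace containing $\mathcal U_i+W\mathcal U_i$. Forming $\tilde f$ takes one exchange, and applying $W$ to a basis takes two. After $6\sigma+1$ exchanges, the method has a basis of $\mathcal U_{3\sigma-1}$ and its image under $S$. It can then form the $S$-orthogonal projection $\tilde u_H$ of $u_H$ onto $\mathcal U_{3\sigma-1}$. One more exchange gives $\tilde u_L=K_{LL}^{-1}(f_L-K_{LH}\tilde u_H)$. With this choice,
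$$\|u-\tilde u\|_K=\|u_H-\tilde u_H\|_S,\qquad\|u_H\|_S\le\|u\|_K.$$
It therefore suffices to find a good approximation of $u_H$ in $\mathcal U_{3\sigma-1}$.

Let $\mathcal Z_0=\mathcal U_0$, and let $\mathcal Z_i$ be the Euclidean orthogonal complement of $\mathcal U_{i-1}$ in $\mathcal U_i$. Since $N_H$ and $W$ are symmetric, $N_H$ is block diagonal and $W$ is block tridiagonal with respect to the $\mathcal Z_i$. The chain $\mathcal U_i$ stabilizes at an $S$-invariant space that contains $\tilde f$. So $u_H=\sum_iv_i$ with $v_i\in\mathcal Z_i$.

Call $i$ *low* if $N_H$ has an eigenvalue below $\omega=\sigma^2/(18n^4)$ on $\mathcal Z_i$. By Lemma 1(ii), at most $\sigma$ indices are low. For the others,
$$\sum_{i\text{ not low}}\|v_i\|^2\le\omega^{-1}u_H^TN_Hu_H\le\frac{\|u_H\|_S^2}{m\omega}.\tag{10}$$

Each low index belongs to at most two of the pairs $(i-1,i)$ with $1\le i\le3\sigma$. So we can choose a set $I\subset\{1,\dots,3\sigma\}$ of $\sigma$ indices $i$ for which neither $i-1$ nor $i$ is low. Put
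$$\chi_i=\frac{|I\cap[1,i]|}{\sigma},\qquad e=\sum_i\chi_iv_i.$$
Then $\chi_0=0$, and $u_H-e\in\mathcal U_{3\sigma-1}$.

We use the localization identity
$$e^TSe=\sum_i\chi_i^2\,v_i^TSu_H-\frac12\sum_{i,i'}(\chi_i-\chi_{i'})^2\,v_i^TSv_{i'}.$$
The first sum vanishes, because $Su_H=\tilde f\in\mathcal Z_0$ and $\chi_0=0$. In the second sum only the pairs $(i-1,i)$ with $i\in I$ contribute. By (10),
$$\|e\|_S^2=-\frac1{\sigma^2}\sum_{i\in I}v_{i-1}^TWv_i\le\frac8{\sigma^2}\sum_{i\text{ not low}}\|v_i\|^2\le\frac{144\,n^4}{m\sigma^4}\,\|u_H\|_S^2.$$
This proves (ii). ∎

**Remark 3.** Part (i) shows that conjugate gradients preconditioned by (2), with or without the deflation of [3], can need $c\,h^{-1}m^{-1/4}$ iterations to halve the error. The proof uses mirror symmetry, which is why Definition 3 has constant Robin parameters. Theorem 1(ii) uses no symmetry and allows variable parameters and arbitrary coarse spaces. For bounded $t$ and $r$, it gives the weaker count $c\,h^{-2/3}m^{-1/6}$.

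## 8 Comparison with the reported experiments and scope of the results

The island of Corollary 1(iii) is the one tested in [3]. At $m=10$, the iteration counts reported there for the deflated multigrid version of $B_{AGKS}$ are $10$, $13$, $19$ and $26$ for $h=1/8$, $1/16$, $1/32$ and $1/64$. They grow by about $\sqrt2$ per refinement, which is consistent with a condition number of order $h^{-1}$. The counts stay nearly flat for the large contrasts, where $mh\gg1$. Theorem 2(ii) shows that better subdomain solvers cannot make the condition number of (2) independent of $h$. We report no new experiments, and our constants are not optimized.

The restriction to decoupling methods is essential. Since $K(1)\le K(m)\le mK(1)$, a Laplace solve on the whole square gives condition number at most $m$ on every island. Gorb, Kurzanova and Kuznetsov [11] use such a global solve to obtain a robust method for well-separated inclusions. Our lower bounds do not apply to methods of that kind, or to multigrid cycles that coarsen across the interface.

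Three questions remain open. First, we have not shown that the dependence on $t$ in Theorem 1 is sharp. Second, the method in Theorem 4(ii) may do a great deal of work between exchanges. For conjugate gradients with $B_{AGKS}$ itself, we only place the worst-case count between the orders $h^{-1}m^{-1/4}$ and $1+\min\{h^{-1},h^{-2}m^{-1/2}\}$. Third, all our results are for two dimensions, and a three-dimensional version would need a different island.
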